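\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\oA}{\overline{A}}
\newcommand{\oC}{\overline{C}}
\newcommand{\oD}{\overline{D}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
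\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\Large\bf Linear-quadratic Stochastic Stackelberg Differential Games with Affine Constraints: A Proof by Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} This paper gives a short proof of the theorem of Gou, Huang, Long and Kang on the feedback equilibrium of a linear-quadratic stochastic Stackelberg game with random coefficients and finitely many affine constraints. As in their work, both players' problems are assumed to be uniformly convex and the leader's Riccati equation is assumed to have a bounded solution. After the follower's first-order condition is attached to the leader's Lagrangian, one completion of squares yields both feedback laws and the dual function. The KKT condition and strong duality then follow from a finite-dimensional argument. The proof needs no coupled forward-backward equation. It replaces the Slater condition by feasibility and shows that the equilibrium is unique. Two signs in the original formulas are corrected, and two examples show that the corrections are necessary.
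\end{minipage}
\end{center}

\section{Introduction}

Write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, $\top$ for transposition, and $I$ and $0$ for identity and zero matrices. Fix $0\le s<T$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\{\mathcal F_t\}$. We study the stochastic differential equation (SDE, for short)
\begin{equation}\label{state}
dX=(AX+B_1u_1+B_2u_2)\,dt+CX\,dW,\quad t\in[s,T],\qquad X(s)=\xi\in\R^n,
\end{equation}
whose matrix coefficients are bounded and progressively measurable. The $\R^m$-valued controls $u_1$ and $u_2$ belong to the follower (he) and the leader (she). The following spaces of processes on $[s,T]$ are used, with the range determined by the context.
\begin{itemize}
\item $\cL^2$: the square-integrable progressively measurable processes, with inner product $\ip{x}{y}_2=\E\int_s^T\ip{x}{y}\,dt$ and norm $\|\cdot\|_2$. For $\R^m$-valued processes we call this space $\cU$.
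\item $\cL^2_c$: the continuous adapted processes with $\E\sup_t|x(t)|^2<\infty$.
\item $\cL^\infty_c$: the bounded continuous adapted processes.
\end{itemize}

In a Stackelberg game \cite{St}, the leader commits to a strategy and the follower answers it optimally. Simaan and Cruz \cite{SC} solved deterministic linear-quadratic games of this kind in a Hilbert space setting. For the linear-quadratic stochastic Stackelberg differential game (LQ-SSDG, for short), Yong \cite{Y} treated the leader's problem as the control of a forward-backward SDE (FBSDE, for short) and obtained two successive stochastic Riccati equations (SREs, for short). Bensoussan, Chen and Sethi \cite{BCS} started from the follower's Hamiltonian system and derived, by the maximum principle, one SRE for both players. Feng, Hu and Huang \cite{FHH} studied the abstract, Hamiltonian and Riccati formulations together. Affine constraints were considered for one controller in \cite{G1}, and for Stackelberg difference games in \cite{GR}.

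Gou, Huang, Long and Kang \cite{G} solved the LQ-SSDG with affine constraints (LQ-SSDG-AC, for short). Their main result \cite[Theorem 4.5]{G} expresses an equilibrium through two SREs and a multiplier satisfying a Karush--Kuhn--Tucker (KKT) condition. It is accompanied by solvability, strong duality and a uniqueness criterion for the multiplier \cite[Theorems 4.3 and 4.4]{G}. Their proof, the only one known to us, verifies and decouples an optimality FBSDE for each player. Two more It\^o computations give the constraint values and the dual function. A further adjoint system rewrites the constraints, and a separation argument under the Slater condition produces the multiplier.

The purpose of this paper is to derive these results from a single identity. Its contributions are as follows.
\begin{itemize}
\item As to the model, we keep the full setting of \cite{G}, including its convexity conditions (H1)--(H2) and its Riccati condition (H3). The Slater condition is weakened to feasibility. Two signs printed in \cite{G} must be changed for the theorem to be true (Remark \ref{signs} and Section 5), and it is the corrected theorem that we prove.
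\item As to the method, we regard the multiplier of the follower's first-order condition as a third control. The leader's Lagrangian then becomes an ordinary quadratic cost of a \emph{forward} SDE. This cost is not convex, but completing the square finds a stationary point, and that is all we need. The constraint values are obtained by differentiating the dual function.
\item As to the conclusions, under the same assumptions the equilibrium is unique, and the matrix $S_0$ of the dual problem is positive definite exactly when the linear parts of the constraints are independent. Both points are left open in \cite[Remark 4.3 and Section 6]{G}.
\end{itemize}

The tools are classical. Replacing a lower-level problem by its first-order condition is standard in bilevel programming \cite{D}. Completing squares with an indefinite control weight is standard for zero-sum games \cite{SY}. The matrix $\Pi$ in Section 4 solves a joint SRE of the type found in \cite{BCS}. The attainment of the dual maximum is a case of the Frank--Wolfe theorem \cite{FW}, and we include its proof. No result of \cite{G} is used. As in \cite{G}, the existence of the follower's Riccati solution, in terms of which (H2) and (H3) are stated, is quoted from \cite{SXY}.

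Section 2 states the problem and proves the identity. Sections 3 and 4 apply it to the follower and to the leader, the main result being Theorem \ref{main}. Section 5 contains the examples and Section 6 concludes.

\section{Preliminaries}

Let $\alpha,\beta,\gamma\in\cL^2$ have sizes $n\times l$, $m\times l$, $m\times l$. Let $\delta$ be a square-integrable $\mathcal F_T$-measurable $n\times l$ matrix and let $a\in\R^l$. The constraint functional and the two costs are
\begin{align*}
\varrho(X,u_1,u_2)&=\E\Big[\int_s^T(\alpha^\top X+\beta^\top u_1+\gamma^\top u_2)\,dt+\delta^\top X(T)\Big]\in\R^l,\\
J_i(X,u_i)&=\ip{D_iX}{X}_2+\ip{E_iu_i}{u_i}_2+\E\ip{G_iX(T)}{X(T)},\qquad i=1,2.
\end{align*}
The weights are bounded and symmetric, $D_i$ and $E_i$ are progressively measurable, and $G_i$ is $\mathcal F_T$-measurable. For $u_2\in\cU$, the follower's best response $u_1^*(u_2)$ is the minimizer of $J_1$ over $u_1\in\cU$ subject to \eqref{state}; see Theorem \ref{follower}. With $X^*$ the resulting state, put
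\[
J(u_2)=J_2(X^*,u_2),\qquad \rho(u_2)=\varrho(X^*,u_1^*(u_2),u_2).
\]

\begin{defn}
Let $\mathcal I_1=\{1,\dots,l'\}$ and $\mathcal I_2=\{l'+1,\dots,l\}$. The leader's admissible set is
\[
U_2^{ad}=\{u_2\in\cU:\ \rho_i(u_2)\le a_i\ (i\in\mathcal I_1),\ \ \rho_i(u_2)=a_i\ (i\in\mathcal I_2)\}.
\]
\end{defn}

\begin{prob}\label{game}
Find a minimizer $\widehat u_2$ of $J$ on $U_2^{ad}$, together with $\widehat u_1=u_1^*(\widehat u_2)$.
\end{prob}

Such a pair is a Stackelberg equilibrium. Following \cite{G}, we call it a feedback equilibrium when it is represented as a function of the (enlarged) state.

We use the standard theory of linear SDEs and backward SDEs (BSDEs, for short); see \cite[Lemma 2.1]{SXY}. Such an equation, with bounded coefficients, an additive drift $f\in\cL^2$ and a square-integrable initial or terminal value $\zeta$, has a unique solution $x\in\cL^2_c$. In the backward case its martingale integrand lies in $\cL^2$. Moreover, for a constant $\kappa$ independent of $\zeta$ and $f$,
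\begin{equation}\label{est}
\E\sup_t|x(t)|^2\le\kappa\,\E\Big[|\zeta|^2+\Big(\int_s^T|f|\,dt\Big)^2\Big].
\end{equation}
A \emph{solution of} $\mathrm{SRE}(\bA,\bC,\bS,\bD,\bG)$ is a pair of symmetric matrix processes $(\Pi,\widetilde\Pi)\in\cL^\infty_c\times\cL^2$ such that
\begin{equation}\label{sre}
d\Pi=-\big[\bA^\top\Pi+\Pi\bA+\bC^\top\Pi\bC+\bC^\top\widetilde\Pi+\widetilde\Pi\bC-\Pi\bS\Pi+\bD\big]dt+\widetilde\Pi\,dW,\qquad\Pi(T)=\bG.
\end{equation}

The identity concerns a general system with control $U\in\cL^2$ and deterministic initial value $z$:
\begin{gather*}
dZ=(\bA Z+\bB U+f)\,dt+\bC Z\,dW,\qquad Z(s)=z,\\
\cJ(U)=\ip{\bD Z+2q}{Z}_2+\ip{\bE U+2r}{U}_2+\E\ip{\bG Z(T)+2g}{Z(T)}.
\end{gather*}
The bold coefficients are bounded and measurable as above, $\bD,\bE,\bG$ are symmetric, and $\bE$ has a bounded inverse. No sign is imposed on $\bE$. Also $f,q,r\in\cL^2$, and $g$ is square-integrable and $\mathcal F_T$-measurable. A point is \emph{stationary} for a functional if all directional derivatives vanish there.

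\begin{lem}\label{square}
Put $\bS=\bB\bE^{-1}\bB^\top$ and let $(\Pi,\widetilde\Pi)$ solve \eqref{sre}. Define $\eta$ by the linear BSDE
\begin{equation}\label{eta}
d\eta=-\big[(\bA-\bS\Pi)^\top\eta+\bC^\top\widetilde\eta+q+\Pi(f-\bB\bE^{-1}r)\big]dt+\widetilde\eta\,dW,\qquad\eta(T)=g,
\end{equation}
and put $k=\bB^\top\eta+r$. Then the feedback $U=-\bE^{-1}(\bB^\top\Pi Z+k)$ defines a stationary point $U^\circ\in\cL^2$ of $\cJ$, with value
\[
c=\E\ip{\Pi(s)z+2\eta(s)}{z}+2\ip{\eta}{f}_2-\ip{\bE^{-1}k}{k}_2 .
\]
\end{lem}

\begin{proof}
Take any $U\in\cL^2$, and put $y=\bB^\top\Pi Z$ and $e=\bE U+y+k$. By the It\^o formula, the drifts of $\ip{\Pi Z}{Z}$ and $\ip{\eta}{Z}$ are, respectively,
\begin{gather*}
-\ip{\bD Z}{Z}+\ip{\bE^{-1}y}{y}+2\ip{y}{U}+2\ip{\Pi f}{Z},\\
-\ip{q+\Pi f}{Z}+\ip{\bE^{-1}k}{y}+\ip{k-r}{U}+\ip{\eta}{f}.
\end{gather*}
These drifts are integrable on $[s,T]\times\Omega$, and the two processes have integrable suprema. Their local martingale parts are thus dominated by integrable variables, and so have mean zero. Adding the first drift, twice the second, and the running cost of $\cJ$ gives $\ip{\bE^{-1}e}{e}-\ip{\bE^{-1}k}{k}+2\ip{\eta}{f}$. Hence
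\[
\cJ(U)=c+\ip{\bE^{-1}e}{e}_2 .
\]
The feedback turns the state equation into a linear SDE with bounded coefficients, so it defines a control $U^\circ\in\cL^2$. Since $e$ is affine in $U$ and vanishes at $U^\circ$, the lemma follows.
\end{proof}

\section{LQ-SSDG for the Follower}

Adding $v\in\cU$ to $u_1$ adds to the state the solution $Y$ of
\begin{equation}\label{Y}
dY=(AY+B_1v)\,dt+CY\,dW,\qquad Y(s)=0.
\end{equation}
The follower's cost becomes
\begin{equation}\label{expand}
J_1(X+Y,u_1+v)=J_1(X,u_1)+2K(u_1,u_2,v)+J_1(Y,v),
\end{equation}
where
\[
K(u_1,u_2,v)=\ip{D_1X}{Y}_2+\ip{E_1u_1}{v}_2+\E\ip{G_1X(T)}{Y(T)}.
\]
The first assumption of \cite{G} concerns the last term of \eqref{expand}.

\medskip\noindent{\bf(H1)} For some $\epsilon_1>0$, we have $J_1(Y,v)\ge\epsilon_1\|v\|_2^2$ for all $v\in\cU$.

\begin{remark}\label{inverse}
(H1) implies that $E_1$ has a bounded inverse. Indeed, if $v$ vanishes outside an interval of length $h$, then \eqref{est} bounds the state terms of $J_1(Y,v)$ by a constant times $h\|v\|_2^2$. For small $h$ all such $v$ satisfy $\ip{E_1v}{v}_2\ge\frac12\epsilon_1\|v\|_2^2$, so $E_1\ge\frac12\epsilon_1I$ almost everywhere.
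\end{remark}

Put $S_1=B_1E_1^{-1}B_1^\top$. Under (H1), $\mathrm{SRE}(A,C,S_1,D_1,G_1)$ has a unique solution $(\phi_1,\widetilde\phi_1)$ by \cite[Theorem 6.3]{SXY}. (To apply that theorem on $[0,T]$, take $B_1=0$, $D_1=0$ and $E_1=I$ before time $s$.)

\begin{thm}\label{follower}
Under {\rm(H1)}, every $u_2\in\cU$ has a unique best response, and
\begin{equation}\label{foc}
u_1=u_1^*(u_2)\quad\Longleftrightarrow\quad K(u_1,u_2,v)=0\ \text{ for all }v\in\cU.
\end{equation}
It is given by $u_1^*=-E_1^{-1}B_1^\top(\phi_1X^*+\psi_1)$, where $\psi_1$ and then $X^*$ are determined by
\begin{equation}\label{response}
\begin{cases}
d\psi_1=-\big[(A-S_1\phi_1)^\top\psi_1+C^\top\widetilde\psi_1+\phi_1B_2u_2\big]dt+\widetilde\psi_1\,dW,&\psi_1(T)=0,\\
dX^*=\big[(A-S_1\phi_1)X^*-S_1\psi_1+B_2u_2\big]dt+CX^*\,dW,&X^*(s)=\xi.
\end{cases}
\end{equation}
\end{thm}

\begin{proof}
By \eqref{expand} and (H1), $u_1$ is a minimizer exactly when it is stationary, that is, when $K(u_1,u_2,\cdot)=0$, and there is at most one such $u_1$. Lemma \ref{square} with $\cJ=J_1$, $f=B_2u_2$ and $q,r,g$ zero shows that the stated feedback is stationary.
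\end{proof}

\section{LQ-SSDG for the Leader}

By Theorem \ref{follower}, $X^*$, $u_1^*$ and $\rho$ are continuous affine functions of $u_2$. The linear part $\widetilde X^*$ of $X^*$ solves \eqref{response} with $\xi=0$. The second assumption of \cite{G} says that the quadratic functional $J$ is uniformly convex.

\medskip\noindent{\bf(H2)} For some $\epsilon_2>0$, we have $J_2(\widetilde X^*,u_2)\ge\epsilon_2\|u_2\|_2^2$ for all $u_2\in\cU$.
\medskip

The argument of Remark \ref{inverse}, with \eqref{est} applied to both lines of \eqref{response}, shows that $E_2$ has a bounded inverse. Put $S_2=B_2E_2^{-1}B_2^\top$, $\oC=\diag(C,C)$, $\oG=\diag(G_2,0)$ and
\begin{gather*}
\oA=\mat{A-S_1\phi_1&S_2\phi_1\\0&A-S_1\phi_1},\qquad
\oF=\mat{S_2&-S_1\\-S_1&0},\qquad
\oD=\mat{D_2&0\\0&-\phi_1S_2\phi_1},\\
H=\mat{-B_2E_2^{-1}\gamma\\B_1E_1^{-1}\beta},\qquad
M=\mat{\alpha-\phi_1B_1E_1^{-1}\beta\\\phi_1B_2E_2^{-1}\gamma},\qquad
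z=\mat{\xi\\0}.
\end{gather*}

\noindent{\bf(H3)} $\mathrm{SRE}(\oA,\oC,\oF,\oD,\oG)$ has a solution $(\phi_2,\widetilde\phi_2)$.
\medskip

We next list the objects in the theorem of \cite{G}. Let $\psi_2$ solve the linear BSDE
\begin{equation}\label{psi2}
d\psi_2=-\big[(\oA-\oF\phi_2)^\top\psi_2+\oC^\top\widetilde\psi_2+M+\phi_2H\big]dt+\widetilde\psi_2\,dW,\qquad\psi_2(T)=\mat{\delta\\0},
\end{equation}
and set
\[
b=\E[\psi_2(s)]^\top z,\qquad
S_0=\E\int_s^T\big(\psi_2^\top\oF\psi_2-\psi_2^\top H-H^\top\psi_2+\gamma^\top E_2^{-1}\gamma\big)\,dt.
\]
For $\lambda\in\R^l$, define a state and two feedback laws by
\begin{gather}
dZ^\lambda=\big[(\oA-\oF\phi_2)Z^\lambda+(H-\oF\psi_2)\lambda\big]dt+\oC Z^\lambda\,dW,\qquad Z^\lambda(s)=z,\label{loop}\\
\begin{cases}
u_1^\lambda=E_1^{-1}B_1^\top\big(\mat{0&I}(\phi_2Z^\lambda+\psi_2\lambda)-\mat{\phi_1&0}Z^\lambda\big),\\[2pt]
u_2^\lambda=-E_2^{-1}B_2^\top\big(\mat{I&0}(\phi_2Z^\lambda+\psi_2\lambda)-\mat{0&\phi_1}Z^\lambda\big)-E_2^{-1}\gamma\lambda.
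\end{cases}\label{feedback}
\end{gather}

\begin{prob}\label{relaxed}
Given $\lambda\in\R^l$, minimize $\widetilde J(\lambda,u_2)=J(u_2)+2\ip{\rho(u_2)-a}{\lambda}$ over all $u_2\in\cU$.
\end{prob}

\begin{thm}\label{leader}
Under {\rm(H1)--(H3)}, for every $\lambda\in\R^l$ the unique solution of Problem \ref{relaxed} is $u_2^\lambda$, the best response to it is $u_1^\lambda$, and the minimum equals
\begin{equation}\label{dual}
V(\lambda)=\ip{\E[\phi_2(s)]z}{z}+2\ip{b-a}{\lambda}-\ip{S_0\lambda}{\lambda}.
\end{equation}
\end{thm}

\begin{proof}
Let $U=(u_1,u_2,v)$ range freely over $\cU^3$, let $Z=(X,Y)$ be given by \eqref{state} and \eqref{Y}, and put
\[
L(U)=J_2(X,u_2)+2\ip{\varrho(X,u_1,u_2)-a}{\lambda}-2K(u_1,u_2,v).
\]

\emph{Step 1: a stationary point of $L$ solves both players' problems.} Let $U^\circ=(u_1^\circ,u_2^\circ,v^\circ)$ be stationary. Since $K$ is linear in $v$, varying $v$ gives $K(u_1^\circ,u_2^\circ,\cdot)=0$. Thus $u_1^\circ=u_1^*(u_2^\circ)$ by \eqref{foc}. Again by \eqref{foc},
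\[
\widetilde J(\lambda,u_2)=L\big(u_1^*(u_2),u_2,v^\circ\big)\qquad\text{for all }u_2\in\cU.
\]
The argument of $L$ is affine in $u_2$ and equals $U^\circ$ at $u_2^\circ$. So $u_2^\circ$ is stationary for $\widetilde J(\lambda,\cdot)$, which is strictly convex by (H2). Therefore $u_2^\circ$ is its unique minimizer, and the minimum is $L(U^\circ)$.

\emph{Step 2: Lemma \ref{square} provides such a point.} We have $L=\cJ-2\ip{a}{\lambda}$ for the data $\bA=\diag(A,A)$, $\bC=\oC$, $f=0$ and
\begin{gather*}
\bB=\mat{B_1&B_2&0\\0&0&B_1},\qquad
\bD=\mat{D_2&-D_1\\-D_1&0},\qquad
\bG=\mat{G_2&-G_1\\-G_1&0},\\
\bE=\mat{0&0&-E_1\\0&E_2&0\\-E_1&0&0},\qquad
q=\mat{\alpha\lambda\\0},\qquad r=\mat{\beta\lambda\\\gamma\lambda\\0},\qquad g=\mat{\delta\lambda\\0}.
\end{gather*}
The inverse of $\bE$ is obtained by replacing each $E_i$ by $E_i^{-1}$. Set
\[
\Pi=\phi_2-\Phi,\qquad\Phi=\mat{0&\phi_1\\\phi_1&0},
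\]
and define $\widetilde\Pi,\widetilde\Phi$ likewise. Block multiplication gives
\begin{equation}\label{blocks}
\bS=\oF,\quad \bB\bE^{-1}r=-H\lambda,\quad \ip{\bE^{-1}r}{r}=\ip{E_2^{-1}\gamma\lambda}{\gamma\lambda},\quad \oA=\bA+\oF\Phi,\quad M\lambda=q-\Phi H\lambda.
\end{equation}
Let $\Lambda(\Pi,\widetilde\Pi)$ be the sum of the first five terms in the bracket of \eqref{sre}; it is linear in $(\Pi,\widetilde\Pi)$. As $\oA=\bA+\oF\Phi$, the brackets in the equations for $\phi_2$ and $\Phi$ are, respectively,
\[
\Lambda(\phi_2,\widetilde\phi_2)-\Pi\oF\Pi+\underbrace{\mat{D_2&-\phi_1S_1\phi_1\\-\phi_1S_1\phi_1&0}}_{\oD+\Phi\oF\Phi},
\qquad
\Lambda(\Phi,\widetilde\Phi)+\mat{0&D_1-\phi_1S_1\phi_1\\D_1-\phi_1S_1\phi_1&0}.
\]
Their difference is $\Lambda(\Pi,\widetilde\Pi)-\Pi\bS\Pi+\bD$, and $\Pi(T)=\bG$. So $\Pi$ solves \eqref{sre} and the lemma applies.

It remains to read off the formulas. By \eqref{blocks}, $\bA-\bS\Pi=\oA-\oF\phi_2$ and $q-\Pi\bB\bE^{-1}r=(M+\phi_2H)\lambda$. Comparing \eqref{eta} with \eqref{psi2} gives $\eta=\psi_2\lambda$. The feedback of the lemma is thus $-\bE^{-1}[\bB^\top(\Pi Z+\psi_2\lambda)+r]$. Its state equation is \eqref{loop} and its first two components are \eqref{feedback}. Finally, $\ip{\Phi z}{z}=0$, and $\ip{\bE^{-1}k}{k}_2=\ip{S_0\lambda}{\lambda}$ by \eqref{blocks}. Hence $L(U^\circ)=c-2\ip{a}{\lambda}=V(\lambda)$.
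\end{proof}

The rest of the proof involves no stochastic calculus.

\begin{prop}\label{gradient}
Under {\rm(H1)--(H3)}, $S_0$ is positive semidefinite and $\nabla V(\lambda)=2(\rho(u_2^\lambda)-a)$. In particular, $\rho(u_2^\lambda)=b-S_0\lambda$.
\end{prop}

\begin{proof}
For all $\lambda,\mu\in\R^l$, Theorem \ref{leader} gives
\[
V(\mu)\le\widetilde J(\mu,u_2^\lambda)=V(\lambda)+2\ip{\rho(u_2^\lambda)-a}{\mu-\lambda}.
\]
So the polynomial \eqref{dual} is concave and has the stated gradient.
\end{proof}

\begin{prob}\label{dualprob}
Maximize $V$ on $U_0=\{\lambda\in\R^l:\lambda_i\ge0\ (i\in\mathcal I_1)\}$.
\end{prob}

The Slater condition (H4) of \cite{G} asks for an admissible control at which all the inequality constraints are strict. We need only the following consequence of it.

\medskip\noindent{\bf(H4$'$)} $U_2^{ad}$ is nonempty.

\begin{thm}\label{kktthm}
Under {\rm(H1)--(H3)}, $\lambda^*$ solves Problem \ref{dualprob} if and only if it satisfies the KKT condition
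\begin{equation}\label{kkt}
\begin{cases}
\lambda_i^*\ge0,\quad(b-S_0\lambda^*)_i\le a_i,\quad\lambda_i^*\big((b-S_0\lambda^*)_i-a_i\big)=0&(i\in\mathcal I_1),\\
(b-S_0\lambda^*)_i=a_i&(i\in\mathcal I_2).
\end{cases}
\end{equation}
If {\rm(H4$'$)} also holds, a solution exists. It is unique when $S_0$ is positive definite.
\end{thm}

\begin{proof}
Condition \eqref{kkt} is the first-order condition for a maximum of $V$ on $U_0$, a product of half-lines and lines. It is also sufficient, because $V$ is concave. If $S_0$ is positive definite, strict concavity gives uniqueness.

For existence, note that
\begin{equation}\label{weak}
V(\lambda)\le\widetilde J(\lambda,u_2)\le J(u_2)\qquad(\lambda\in U_0,\ u_2\in U_2^{ad}).
\end{equation}
So $V-V(0)$ has a finite upper bound $\nu$ on $U_0$. The set
\[
\Gamma=\big\{(x,\theta)=\big(S_0^{1/2}\lambda,\ip{b-a}{\lambda}\big):\lambda\in U_0\big\}\subset\R^{l+1}
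\]
is a finitely generated cone, hence closed \cite[Theorem 19.1]{R}, and $V(\lambda)-V(0)=2\theta-|x|^2$. The bound at $\lambda/2$ gives $\theta\le\nu+|x|^2/4$ on $\Gamma$. Thus the points of $\Gamma$ with $2\theta-|x|^2\ge0$ satisfy $|x|^2\le2\theta\le2\nu+|x|^2/2$. They form a compact set containing the origin, so $2\theta-|x|^2$ attains its maximum on $\Gamma$.
\end{proof}

We arrive at the main result. Together with Theorem \ref{kktthm} and Proposition \ref{gradient}, it contains Theorems 4.3--4.5 of \cite{G}, corrected as in Remark \ref{signs}.

\begin{thm}\label{main}
Under {\rm(H1)--(H3)} and {\rm(H4$'$)}, Problem \ref{game} has exactly one Stackelberg equilibrium $(\widehat u_1,\widehat u_2)$. The KKT condition \eqref{kkt} is solvable, and for each of its solutions $\lambda^*$ the equilibrium has the feedback form
\[
(\widehat u_1,\widehat u_2)=(u_1^{\lambda^*},u_2^{\lambda^*})
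\]
given by \eqref{loop}--\eqref{feedback}. Moreover, strong duality holds: $J(\widehat u_2)=V(\lambda^*)=\max_{U_0}V$.
\end{thm}

\begin{proof}
By Theorem \ref{kktthm}, \eqref{kkt} is solvable and each solution $\lambda^*$ maximizes $V$ on $U_0$. By Proposition \ref{gradient}, \eqref{kkt} gives $u_2^{\lambda^*}\in U_2^{ad}$ and $\ip{\rho(u_2^{\lambda^*})-a}{\lambda^*}=0$. For every other $u_2\in U_2^{ad}$, Theorem \ref{leader} and \eqref{weak} now yield
\[
J(u_2^{\lambda^*})=\widetilde J(\lambda^*,u_2^{\lambda^*})=V(\lambda^*)<\widetilde J(\lambda^*,u_2)\le J(u_2).
\]
The unique best response to $u_2^{\lambda^*}$ is $u_1^{\lambda^*}$, by Theorems \ref{follower} and \ref{leader}.
\end{proof}

The three remarks below compare this result with \cite{G}. None of them is used in its proof.

\begin{remark}\label{signs}
Our formulas differ from those printed in \cite{G} in two signs.
\begin{enumerate}
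\item[(a)] The term $E_1^{-1}B_1^\top\mat{0&I}\psi_2\lambda^*$ of $\widehat u_1$ has a minus sign in \cite[Theorem 4.5]{G}.
\item[(b)] The lower right block of $\oD$ is $+\phi_1S_2\phi_1$ in \cite{G}.
\end{enumerate}
Both are slips in substitution. In the numbering of \cite{G}, inserting $P=-\phi_2Z-\psi_2\lambda$ into (10), and (15) into (16), gives the signs used here. Section 5 shows that either printed sign makes the theorem false. We have also restored the square on the norm in (H2), and written $s$ for the initial time throughout.
\end{remark}

\begin{remark}
In \cite{G} the enlarged state is introduced through the FBSDE
\[
\begin{cases}
dZ=(\oA Z+\oF P+H\lambda)\,dt+\oC Z\,dW,&Z(s)=z,\\
dP=(\oD Z-\oA^\top P-\oC^\top Q+M\lambda)\,dt+Q\,dW,&P(T)=-\oG Z(T)-\psi_2(T)\lambda,
\end{cases}
\]
with $Z,P\in\cL^2_c$ and $Q\in\cL^2$. This defines the same process as \eqref{loop}. Indeed, put $R=P+\phi_2Z+\psi_2\lambda$ and $\widetilde R=Q+(\widetilde\phi_2+\phi_2\oC)Z+\widetilde\psi_2\lambda$. Given the first line, the product rule shows that the second is equivalent to
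\[
dR=-\big[(\oA-\oF\phi_2)^\top R+\oC^\top\widetilde R\big]dt+\widetilde R\,dW,\qquad R(T)=0.
\]
In either backward equation the integrand is automatically in $\cL^2$ when $Z,P\in\cL^2_c$: apply the It\^o formula to $|P|^2$ or $|R|^2$, localize, and absorb the cross term by Young's inequality. The second line therefore says that $R=\widetilde R=0$. So the FBSDE has a unique solution, and $Z=Z^\lambda$.
\end{remark}

\begin{remark}\label{gram}
The Hilbert space viewpoint of \cite{SC} identifies $S_0$. By (H2), the quadratic part of $J$ defines an equivalent inner product $N$ on $\cU$. The Riesz theorem gives $w_0,\dots,w_l\in\cU$ with
\[
J(w_0+h)=J(w_0)+N(h,h),\qquad\rho_i(w_0+h)=\rho_i(w_0)+N(w_i,h)\qquad(h\in\cU).
\]
Problem \ref{relaxed} is then uniquely solved by $w_0-\sum_{i=1}^l\lambda_iw_i$, with value
\[
J(w_0)+2\ip{\rho(w_0)-a}{\lambda}-\sum_{i,j=1}^l\lambda_i\lambda_jN(w_i,w_j).
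\]
Comparison with \eqref{dual} shows that $S_0$ is the Gram matrix of $w_1,\dots,w_l$. It is therefore positive definite exactly when the linear parts of $\rho_1,\dots,\rho_l$ are linearly independent.

This computation does not use (H3), and it can replace Theorem \ref{leader} in the three proofs that follow that theorem, with $b=\rho(w_0)$. So existence and uniqueness of the equilibrium, dual attainment and strong duality hold under (H1), (H2) and (H4$'$) alone. Condition (H3) serves only for the explicit formulas.
\end{remark}

\section{Examples}

Both examples use the scalar game on $[0,1]$ given by
\[
dX=(u_1+u_2)\,dt,\quad X(0)=0,\qquad J_1=\|u_1\|_2^2+\E[X(1)^2],\qquad J_2=\|u_2\|_2^2.
\]
Conditions (H1) and (H2) hold with $\epsilon_1=\epsilon_2=1$. Here $K=\E\int_0^1(u_1+X(1))v\,dt$. By \eqref{foc}, the best response to a constant $u_2$ is $-u_2/2$. Taking $v=1$ in \eqref{foc} also gives $\E X^*(1)=\frac12\E\int_0^1u_2\,dt$ for every $u_2$.

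To treat both versions of $\oD$ together, write its lower right block as $\sigma\phi_1S_2\phi_1$. Thus $\sigma=-1$ in this paper and $\sigma=1$ in \cite{G}. With $\tau=2-t$, the SREs are solved by
\[
\phi_1=1/\tau,\qquad\phi_2=\diag(0,p),\qquad p=\sigma(\tau-1)/\tau^2,\qquad\widetilde\phi_1=0,\quad\widetilde\phi_2=0.
\]
These solutions are unique, since the difference of two solutions solves a linear BSDE with bounded coefficients and zero data. We impose one inequality constraint, with $\alpha=\beta=0$, constant $\gamma,\delta$, and $a=-1$. Then $b=0$, and $\psi_2=(\chi_1,\chi_2)^\top$ and $S_0$ are determined by
\[
\chi_1=\frac{\delta}{\tau},\qquad\frac{d(\tau\chi_2)}{d\tau}=\gamma+\delta\Big(\frac1\tau+p\Big),\quad\chi_2|_{\tau=1}=0,\qquad
S_0=\int_1^2\big[(\chi_1+\gamma)^2-2\chi_1\chi_2\big]d\tau.
\]
The Slater condition holds in both examples, with $u_2=-3$.

\begin{example}
Take $(\gamma,\delta)=(1,0)$, so that the constraint is $\E\int_0^1u_2\,dt\le-1$. By the Cauchy--Schwarz inequality the equilibrium is $(\widehat u_1,\widehat u_2)=(\frac12,-1)$. For either $\sigma$ we find $\psi_2=(0,(1-t)/\tau)^\top$, $S_0=1$, $\lambda^*=1$ and $Z^{\lambda^*}=(-t/2,0)^\top$. Then \eqref{feedback} gives
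\[
u_1^{\lambda^*}=\frac{t/2+(1-t)}{2-t}=\frac12,\qquad u_2^{\lambda^*}=-1,
\]
as it should. With the printed sign in Remark \ref{signs}(a), the first formula would be $(3t-2)/(4-2t)$, which is not the best response.
\end{example}

\begin{example}
Take $(\gamma,\delta)=(0,1)$, so that the constraint is $\E X^*(1)\le-1$, that is, $\E\int_0^1u_2\,dt\le-2$. The equilibrium is $(1,-2)$ and the leader's cost is $4$. For either $\sigma$, the second component of $Z^\lambda$ is $\lambda t/2$, and $u_2^\lambda=-\lambda/2$.

For $\sigma=-1$ we get $\tau\chi_2=1-1/\tau$ and $S_0=\frac14$. Hence $\lambda^*=4$, $u_2^{\lambda^*}=-2$ and $V(\lambda^*)=4$, in agreement with Theorem \ref{main}. For $\sigma=1$ we get $\tau\chi_2=2\ln\tau+1/\tau-1$ and $S_0=2\ln2-\frac54\approx0.136$. Then $\lambda^*=V(\lambda^*)=1/S_0\ne4$. So the printed sign in Remark \ref{signs}(b) gives the wrong strategy and the wrong value for the leader.
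\end{example}

\section{Conclusions}

Under uniform convexity and the solvability of the leader's SRE, one stationary point of a forward linear-quadratic functional contains the leader's relaxed optimum, the follower's response and the dual function of the LQ-SSDG-AC. Completing a square finds this point. When the constraints are feasible, maximizing a concave quadratic polynomial in $l$ variables then gives the unique Stackelberg equilibrium in feedback form, together with strong duality.

Like \cite{G}, we have assumed (H3), and we have kept the controls out of the diffusion term. Step 1 of the proof of Theorem \ref{leader} uses only the linear-quadratic structure and convexity. It may therefore be useful for other dynamics, provided that an analogue of Lemma \ref{square} is available.

\end{document}
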